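# Refitting kernel classifiers after data splitting: inconsistency and the choice of splits

Claude

*Autonomous unpublished manuscript*

**Abstract** We study kernel classifiers, possibly with missing covariates, whose bandwidths minimize a held-out error count over a fixed interval and which are then refitted on the whole sample. The kernels are exponential or of Epanechnikov type. For one split, with training size $m\to\infty$ and testing size $\ell\gg\log n$, refitting destroys universal consistency. There is a distribution with Bayes error below $\epsilon$ for which the refitted error exceeds $1/2-\epsilon$ with limiting probability at least $1/2$. For a fixed family of splits made of blocks of size proportional to $n$, refitting is universally consistent if and only if the training sets are balanced. For $R$ independent random splits in a fixed proportion, or $R$ bootstrap samples, drawn anew for each $n$, the smallest $R$ that gives strong universal consistency is of order $\log n$. For these random designs and exponential kernels, weak universal consistency holds if and only if $R\to\infty$.

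**Keywords** Classification · Kernel · Missing covariate · Data splitting · Consistency · Balanced family

## 1 Introduction

In two-class classification, a label $Y\in\{0,1\}$ is to be predicted from the observed part $U$ of a covariate vector. A classifier $\phi$ has error probability $L(\phi)=P\{\phi(U)\ne Y\}$, which is minimized by the Bayes classifier

$$\phi_B(u)=I\{\eta(u)>1/2\},\qquad \eta(u)=P\{Y=1\mid U=u\}.$$

For a classifier built from an iid sample $D_n$, the error is computed conditionally on the sample and on any randomization. The classifier is weakly (strongly) consistent if its error tends to $L(\phi_B)$ in probability (almost surely). Consistency is universal if it holds for all distributions.

Devroye et al. (1996, Chap. 25) showed that data splitting can select the bandwidth of a kernel classifier in a universally consistent way. Demirdjian and Mojirsheibani (2019) extended this to missing covariates, with one bandwidth for each missingness pattern, and also examined an out-of-bag variant numerically. They set out to choose the bandwidths of the full-sample classifier, their (5). Their data-splitting theorems, however, concern the classifier (6), in which only the training sequence votes. The natural improvement is to insert the selected bandwidths in the full-sample classifier, so that no votes are wasted. We call this *refitting*.

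Oracle inequalities for cross-validation usually concern the estimators computed from the training sets (van der Vaart et al. 2006). Lecué and Mitchell (2012) showed that refitting can fail for general algorithms that satisfy no stability assumption. The effect of the change of sample on error estimation is studied by Aghbalou et al. (2023) and Bates et al. (2024). Hall and Kang (2005) discuss difficulties of cross-validated bandwidths for smooth densities. On the positive side, an additive estimator is the average of its versions over the folds of ordinary cross-validation, and Birgé et al. (2015) use this identity to bound the risk of refitted density estimators. To our knowledge, it has not been determined which splitting schemes allow a kernel classifier to be refitted.

In this paper we show that the improvement is impossible for one split, even with the Gaussian kernel, and we determine which repeated splits permit it. Sect. 2.1 specifies the kernels and the procedure, and Sect. 2.2 treats one split. Sects. 2.3 and 2.4 treat block designs and random designs. The counterexample is given in Sect. 3, and the proofs are in the Appendix.

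## 2 Main results

### 2.1 The refitted kernel classifier

Let $\mathbf Z=(\mathbf X',\mathbf V')'\in\mathbb R^{d+p}$. We observe $U=\mathbf Z$ if $\delta=1$ and $U=\mathbf X$ if $\delta=0$. Thus $U$ takes values in the disjoint union of $\mathbb R^{d+p}$ and $\mathbb R^d$, and we write $\mu$ for its law. Nothing is assumed about the missingness mechanism. The excess error of a classifier is

$$\mathcal E(\phi)=L(\phi)-L(\phi_B)=\int|2\eta-1|\,I\{\phi\ne\phi_B\}\,d\mu. \tag{1}$$

Throughout, each of the kernels $K_0$ and $K_1$ has the form $k(\|\cdot\|)$ for some norm, where

$$k(y)=e^{-y^\alpha}\quad(\alpha>0)\qquad\text{or}\qquad k(y)=(1-y^\alpha)_+^{\nu}\quad(\alpha\ge1,\ \nu=1,2,\dots).$$

We call these kernels *exponential* and *polynomial*. They include the Gaussian, Laplace, triangular, Epanechnikov and biweight kernels.

For a vector $w=(w_1,\dots,w_n)$ of nonnegative integers, bandwidths $h=(h_0,h_1)$, and a point $u$ with pattern $\delta$, put

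$$S_w(u,h)=\sum_{i:\,\delta_i=\delta}w_i(2Y_i-1)K_\delta\Big(\frac{U_i-u}{h_\delta}\Big),\qquad \phi_{w,h}(u)=I\{S_w(u,h)>0\}.$$

The vector $\mathbf 1=(1,\dots,1)$ gives the full-sample classifier. A *split* is a vector $w$ chosen independently of the data. Its training size is $m=\sum_iw_i$, and its testing sequence $T(w)=\{i:w_i=0\}$ has size $\ell$.

Fix $A>0$. Given splits $w^1,\dots,w^R$, let $\hat h$ minimize

$$\sum_{r=1}^R\ \sum_{i\in T(w^r)}I\{\phi_{w^r,h}(U_i)\ne Y_i\}\qquad\text{over } h\in(0,A]^2. \tag{2}$$

The refitted classifier is $\phi_n^*=\phi_{\mathbf 1,\hat h}$. All results below, positive and negative, hold for every measurable choice of the minimizer.

### 2.2 Data splitting

Let $R=1$, and let $w$ be the indicator of a training sequence of size $m=m(n)$. Assume that

$$m\to\infty\qquad\text{and}\qquad \ell/\log n\to\infty. \tag{3}$$

By Theorem 2 of Demirdjian and Mojirsheibani (2019) and Lemma 1 below, $\phi_{w,\hat h}$ is weakly universally consistent. It is strongly so if also $m/\log n\to\infty$. Our first result shows that this cannot be extended to the refitted classifier.

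**Theorem 1** *For any splitting sizes satisfying (3) and any $\epsilon\in(0,1/4)$, there is a distribution with $L(\phi_B)<\epsilon$ such that*

$$\liminf_{n\to\infty}P\{L(\phi_n^*)>1/2-\epsilon\}\ge1/2.$$

*Moreover, let $\phi_n^+$ be the kernel classifier with bandwidths $\hat h$ computed from the training sequence and one new independent observation. For the same distribution,*

$$\liminf_{n\to\infty}P\{L(\phi_n^+)>1/2-\epsilon\}\ge1/2-\epsilon.$$

*Remark 1* One might rescale $\hat h$ before refitting, to allow for the larger sample. The proof shows that, for the same distribution, rescaling by any fixed factor other than 1 keeps the excess error above a positive constant with probability tending to one.

### 2.3 Block designs

Divide the sample into a fixed number $J$ of blocks, whose relative sizes tend to $f_1,\dots,f_J>0$. A *block design* is a fixed family $G_1,\dots,G_R$ of nonempty proper subsets of $\{1,\dots,J\}$. The split $w^r$ trains on the blocks in $G_r$ and tests on the others. The design is *balanced* if there are $\lambda_1,\dots,\lambda_R\ge0$ with

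$$\sum_{r:\,g\in G_r}\lambda_r=1,\qquad g=1,\dots,J.$$

This is the notion of Bondareva (1963) and Shapley (1967) from cooperative game theory, with zero weights allowed.

**Theorem 2** *If a block design is balanced, then $\phi_n^*$ is strongly universally consistent. If it is not, then for every $\epsilon\in(0,1/4)$ there is a distribution with $L(\phi_B)<\epsilon$ and*

$$\limsup_{n\to\infty}P\{L(\phi_n^*)>1/2-\epsilon\}>0.$$

The first assertion adapts the averaging identity mentioned in the Introduction. The second shows that such an identity is also necessary.

### 2.4 Random splits and the out-of-bag method

In a *random design*, $R=R_n$ splits are drawn independently, and independently for different $n$, in one of two ways.

- **Random splitting.** Each $w^r$ is the indicator of a uniformly chosen subset of size $m$, where $m/n$ has a limit in $(0,1)$.
- **Out-of-bag.** Each $w^r$ lists the multiplicities of a bootstrap sample of size $n$.

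**Theorem 3** *For a random design and any $\epsilon\in(0,1/4)$, the following hold.*

*(i) If $R_n=R$ for infinitely many $n$, there is a distribution with $L(\phi_B)<\epsilon$ and*

$$\limsup_{n\to\infty}P\{L(\phi_n^*)>1/2-\epsilon\}\ge2^{-R}.$$

*(ii) If $R_n\to\infty$ and both kernels are exponential, then $\phi_n^*$ is weakly universally consistent.*

*(iii) If $\limsup R_n/\log_2n<1$, there is a distribution with $L(\phi_B)<\epsilon$ for which, almost surely, $L(\phi_n^*)>1/2-\epsilon$ infinitely often.*

*(iv) There is a constant $C_0$, depending only on the sampling scheme, such that $\phi_n^*$ is strongly universally consistent whenever $R_n\ge C_0\log n$ for large $n$.*

*Remark 2* The constants in (iii) and (iv) do not match. The counterexamples have atoms, and (2) is minimized over a whole interval, as in Theorems 2–4 of Demirdjian and Mojirsheibani (2019). We do not claim that refitting fails for smooth densities or for coarse grids of bandwidths.

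## 3 Examples

*Example 1 (The counterexample)* All the negative results use the following construction. By a change of scale we may take $A=2$. Let $\delta\equiv1$ and $\mathbf Z=Z\mathbf e$, where $\|\mathbf e\|=1$. Only $K_1=k(\|\cdot\|)$ and $h=h_1$ then matter, so the example also applies to the ordinary kernel classifier in any dimension. Put $\beta=\min(\alpha,1)$.

Choose $t\in(0,1/4)$ so small that $a_0=k(t)/(1+k(t))>1/2-\epsilon$, and put $b_0=1-a_0$. Choose integers $n_1<n_2<\cdots$ such that the points $z_j=(2n_j)^{-8/\beta}$ satisfy

$$z_1<t/2,\qquad n_j^{-1/4}\le z_{j-1}\quad(j\ge2). \tag{4}$$

For a small $\theta>0$, the law of $(Z,Y)$ has four parts.

| Location of $Z$ | Probability | $P\{Y=1\mid Z\}$ |
|---|---|---|
| $0$ | $a$ | $0$ |
| $z_j$, $j\ge1$ | $\theta2^{-j}$ | $1$ |
| uniform on $(t/2,t)$ | $\theta$ | $3/4$ |
| $t$ | $b$ | $1$ |

Observations in $(t/2,t)$ are called *noisy*. The masses $a$ and $b$ are determined by

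$$a+b=1-2\theta,\qquad E[(2Y-1)k(Z)]=0. \tag{5}$$

Thus $(a,b)=(a_0,b_0)+O(\theta)$, uniformly in the choice of the $n_j$. We take $\theta$ small enough for Lemma 2 below, and so that $a,b>1/2-\epsilon$ and $\theta/4<\epsilon$. The Bayes classifier is $I\{z>0\}$, with error $\theta/4$. Any classifier that labels the origin 1 has error greater than $1/2-\epsilon$.

The idea is as follows. Very small bandwidths perform badly on the noisy observations. Any other bandwidth can separate the origin from the nearest $z_j$ only if the vote at the origin is almost exactly tied. By (5), such a tie occurs near $h=1$. Criterion (2) selects it, and the additional votes then break it at random.

For later use, let $j(n)=\min\{j:n\le2n_j\}$ and $\omega_n=2^{-j(n)}$, and let $\mathcal N$ be the set of integers in $\bigcup_j[n_j,2n_j]$. The $n_j$ may be taken arbitrarily large and from any infinite set. Hence $\omega_n$ can be made to tend to zero as slowly as we wish.

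*Example 2 (Some block designs)* A 65% split is not balanced. The same split together with its reversal, in which training and testing sequences are exchanged, is balanced. Two complementary splits therefore give universal consistency, while no fixed number of independent random splits does.

Ten-fold cross-validation is balanced, with $\lambda_r=1/9$. Using only the first nine folds is not. Indeed, the tenth block forces $\sum\lambda_r=1$, and block $r\le9$ then forces $\lambda_r=0$.

## Appendix: Proofs

We first state the lemmas and derive the theorems from them. The lemmas are proved at the end. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

**Lemma 1** *For any data, $w$ and $u$, the function $h_\delta\mapsto\phi_{w,h}(u)$ has at most $Cn$ discontinuities. As $h$ varies, $\phi_{w,h}$ produces at most $(2CnN+1)^2$ labelings of any $N$ points.*

Lemmas 2–5 concern Example 1. Write $v_w(z,h)=S_w(z\mathbf e,h)/m$. Call $w$ *typical* if the $w$-weighted relative frequencies of the points $0$ and $t$ are within $\theta$ of $a$ and $b$.

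**Lemma 2** *There are $\theta_0,c,C>0$, depending only on $k$ and $t$, such that for $\theta\le\theta_0$ and every typical $w$:*

*(a) $v_w(0,h)\le-c$ for $h\le1/2$, $v_w(0,h)\ge c$ for $h\ge2$, and $c\le\partial_hv_w(0,h)\le C$ on $[1/2,2]$;*

*(b) $v_w(z,h)\ge v_w(0,h)+cz$ for $z\in[0,t]$ and $h\in[1/2,2]$;*

*(c) $|v_w(z,h)-v_w(0,h)|\le C(z/h)^\beta$ for $z\ge0$ and $h>0$.*

For typical $w$, let $h(w)\in(1/2,2)$ be the unique zero of $v_w(0,\cdot)$. Put $h^\circ=h(\mathbf 1)$ if $\mathbf 1$ is typical, and $h^\circ=1$ otherwise.

Let $e_w(h)$ be the number of errors of $\phi_{w,h}$ on $T(w)$ minus that of $\phi_B$. Let $N_w$ be the number of testing points in $(0,z_{j(n)}]$. Call $w$ *good* if the following four conditions hold.

1. The split $w$ is typical, and $|v_w(0,1)|\le m^{-1/3}$.
2. For every $h$, the noisy testing points contribute at least $-4\log n$ to $e_w(h)$.
3. We have $N_w>4R\log n$, and at least $N_w$ testing points lie at the origin.
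4. We have $e_w(h)\ge N_w$ for all $h\le n^{-5/\beta}$.

In Lemmas 3 and 5, $w$ is either a bootstrap vector or a 0–1 vector with nonrandom sizes $m,\ell\to\infty$.

**Lemma 3** *If $\ell\omega_n/(R\log n)\to\infty$ in probability, then $P\{w\text{ is good}\}\to1$.*

**Lemma 4** *Let $w^1,\dots,w^R$ be good. Suppose either that $R=1$, or that $n\in\mathcal N$ and all training sizes are at least $\gamma n$ for a fixed $\gamma>0$. For large $n$, every minimizer of (2) satisfies*

$$|v_{w^r}(0,\hat h)|\le n^{-2}\quad\text{for some }r. \tag{6}$$

*If in addition $\mathbf 1$ is typical and $v_{w^r}(0,h^\circ)<-n^{-2}$ for all $r$, then $L(\phi_n^*)>1/2-\epsilon$.*

**Lemma 5** *Put $\xi_i=(2Y_i-1)k(Z_i)$ and $\Delta=w/m-\mathbf 1/n$, and let $|\Delta|$ be the Euclidean length of $\Delta$. Then*

$$v_w(0,h^\circ)=\sum_i\Delta_i\xi_i+o_P(|\Delta|).$$

*Also, $\max_i|\Delta_i|/|\Delta|\to0$ and $n^2|\Delta|\to\infty$ in probability.*

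The remaining lemmas hold for every distribution. Let $B(u,s)$ be the closed ball of radius $s$ about $u$ within the pattern of $u$. Let $\varsigma(u)$ be the sign of $2\eta(u)-1$, and for a scalar $h>0$ put

$$\Psi(s,h)=\varsigma(u)\int_{B(u,s)}k(\|u'-u\|/h)\,(2\eta(u')-1)\,\mu(du').$$

**Lemma 6** *For $\mu$-almost every $u$ with $\eta(u)\ne1/2$, there are $c>0$ and $h_*\in(0,A)$, depending on $u$, such that $\Psi(\infty,h)\ge ch^{d+p}$ for $h\le h_*$. For an exponential kernel, also $\Psi(s,h_*)\ge c\,\mu(B(u,s))$ for all $s\ge0$.*

**Lemma 7** *For any block design or random design and any $\epsilon>0$,*

$$\sum_nP\Big\{\frac1R\sum_{r=1}^R\mathcal E(\phi_{w^r,\hat h})>\epsilon\Big\}<\infty.$$

**Lemma 8** *For a random design there is $q>0$ such that, for large $n$ and all data, $u$ and $h$,*

$$P\{\phi_{w^1,h}(u)=\phi_{\mathbf 1,h}(u)\mid D_n\}\ge4q.$$

**Lemma 9** *Let the kernels be exponential, and let $w$ be either $\mathbf 1$ or a split from a random design. For $\mu$-almost every $u$ with $\eta(u)\ne1/2$, the number of zeros of $h_\delta\mapsto S_w(u,h)$ in $(0,A]$ is $O_P(1)$.*

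### Proof of Theorem 1

Use Example 1 with $\ell\omega_n/\log n\to\infty$. By Lemma 3 and the law of large numbers, $w$ is good and $\mathbf 1$ is typical with probability tending to one. The $\xi_i$ are iid, bounded and nondegenerate, and they have mean zero by (5). Lemma 5 and Lindeberg's theorem give

$$P\{v_w(0,h^\circ)<-n^{-2}\}\to1/2.$$

The first assertion follows from Lemma 4.

If $w$ is good and $n$ is large, then (6) and Lemma 2(a) give $\hat h\in[1/2,2]$ and $S_w(0,\hat h)\ge-1/n$. The new observation equals $(t,1)$ with probability $b>1/2-\epsilon$. In that case it adds at least $k(1/2)>1/n$ to the vote at the origin, which is then labeled 1. This proves the second assertion.

For Remark 1, note that (6), condition 1 and Lemma 2(a) give $\hat h\to1$ in probability. Fix a positive factor $\varrho\ne1$. With probability tending to one, $|v_{\mathbf 1}(0,\varrho\hat h)|$ exceeds a positive constant. By Lemma 2(c), a fixed interval $[0,z']$ then receives a single label. The excess error is therefore at least $\min(a,\theta2^{-j})$, where $j$ is any fixed index with $z_j\le z'$. □

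### Proof of Theorem 2

If the design is balanced, then $S_{\mathbf 1}=\sum_r\lambda_rS_{w^r}$, and the $\lambda_r$ are not all zero. Hence, at every $(u,h)$, the full-sample classifier agrees with at least one $\phi_{w^r,h}$. By (1),

$$\mathcal E(\phi_n^*)\le\sum_r\mathcal E(\phi_{w^r,\hat h}).$$

Lemma 7 and the Borel–Cantelli lemma give strong consistency.

If the design is not balanced, Farkas' lemma provides $x\in\mathbb R^J$ with $\sum_gx_g>0$ and $\sum_{g\in G_r}x_g\le0$ for all $r$. Use Example 1 with $\omega_n\ge1/\log n$ for large $n$. The block sums of $n^{-1/2}\xi_i$ converge in law to independent nondegenerate normal variables $\zeta_1,\dots,\zeta_J$. By Lemma 5, jointly in $r$,

$$\sqrt n\,v_{w^r}(0,h^\circ)\ \xrightarrow{\ d\ }\ \frac{\sum_{g\in G_r}\zeta_g}{\sum_{g\in G_r}f_g}-\sum_g\zeta_g.$$

These $R$ linear forms are all negative at $\zeta=x$, and hence on an open set, which has positive probability. Lemmas 3 and 4, applied along $\mathcal N$, complete the proof. □

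### Proof of Theorem 3

*Parts (i) and (iii).* Use Example 1 with $\omega_n\ge1/\log n$ for large $n$. For (i), choose the $n_j$ so that $R_{n_j}=R$, and take limits along $(n_j)$. For (iii), take limits along $\mathcal N$. Lemma 3 applies in both cases.

Let $E(w)$ be the event that $w$ is good, $\mathbf 1$ is typical and $v_w(0,h^\circ)<-n^{-2}$. Put $\pi_n=P\{E(w)\mid D_n\}$. By Lemma 4,

$$P\{L(\phi_n^*)>1/2-\epsilon\mid D_n\}\ge P\Big\{\bigcap_rE(w^r)\,\Big|\,D_n\Big\}=\pi_n^{R_n}. \tag{7}$$

Let $w,w'$ be independent splits, with corresponding vectors $\Delta,\Delta'$. Each of these vectors is exchangeable and sums to zero, so

$$E\langle\Delta,\Delta'\rangle^2=\frac{(E|\Delta|^2)^2}{n-1}=O(n^{-3}).$$

On the other hand, $n|\Delta|^2$ has a positive limit in probability. Thus $\Delta$ and $\Delta'$ are asymptotically orthogonal. Lemma 5 and the bivariate Lindeberg theorem, applied given $(w,w')$, yield

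$$E\pi_n=P\{E(w)\}\to1/2,\qquad E\pi_n^2=P\{E(w)\cap E(w')\}\to1/4.$$

Hence $\pi_n\to1/2$ in probability, and (7) proves (i).

For (iii), choose $\pi<1/2$ and $c'\in(0,1)$ such that $\pi^{R_n}\ge n^{-c'}$ for large $n$. By Markov's inequality, with probability tending to one as $j\to\infty$, at least half of the $n\in[n_j,2n_j]$ satisfy $\pi_n\ge\pi$. The sum of $\pi_n^{R_n}$ over this range is then at least $(n_j/2)(2n_j)^{-c'}$, which tends to infinity. Therefore $\sum_{n\in\mathcal N}\pi_n^{R_n}=\infty$ almost surely. Given the whole data sequence, the events $\bigcap_rE(w^r)$ for different $n$ are independent. The second Borel–Cantelli lemma proves (iii).

*Parts (ii) and (iv).* Let $\mathcal B$ be the set of points $u$ for which, at some $h\in(0,A]^2$, fewer than $qR$ of the labels $\phi_{w^r,h}(u)$ equal $\phi_{\mathbf 1,h}(u)$. By (1),

$$\mathcal E(\phi_n^*)\le\mu(\mathcal B\cap\{\eta\ne1/2\})+\frac1{qR}\sum_r\mathcal E(\phi_{w^r,\hat h}). \tag{8}$$

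The last term tends to zero almost surely by Lemma 7.

Fix $u$ and write $h$ for $h_\delta$. Let $\kappa_r$ be the number of discontinuities of $h\mapsto\phi_{w^r,h}(u)$ in $(0,A]$, where $w^0=\mathbf 1$. We claim that, for every $M\ge1$,

$$P\{u\in\mathcal B\}\le P\{\kappa_0>M\}+q^{-1}P\{\kappa_1>M\}+(4M/q+2)e^{-2q^2R}. \tag{9}$$

By Markov's inequality, it suffices to condition on data for which $\kappa_0\le M$ and $P\{\kappa_1>M\mid D_n\}\le q$. The functions

$$\chi_r(h)=I\{\kappa_r\le M,\ \phi_{w^r,h}(u)=\phi_{\mathbf 1,h}(u)\},\qquad r=1,\dots,R,$$

are then iid. Each has at most $2M$ discontinuities and, by Lemma 8, mean at least $3q$ at every $h$.

The expected number of discontinuities of $\chi_1$ in a set defines a measure on $(0,A]$ of mass at most $2M$. Cutting at its quantiles divides $(0,A]$ into at most $4M/q+2$ pieces, each a single point or an open interval of mass at most $q$. On each piece, $\chi_r\equiv1$ with probability at least $2q$. By Hoeffding's inequality, this occurs for fewer than $qR$ indices with probability at most $e^{-2q^2R}$. A union bound proves (9).

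For (iv), take $M=Cn$ as in Lemma 1 and $C_0=2/q^2$. Then (9) gives $E\mu(\mathcal B)=O(n^{-3})$, so $\mu(\mathcal B)\to0$ almost surely.

For (ii), let $n\to\infty$ and then $M\to\infty$ in (9). By Lemma 9, $P\{u\in\mathcal B\}\to0$ for almost every $u$ with $\eta(u)\ne1/2$. By dominated convergence, the first term on the right of (8) tends to zero in mean. □

### Proof of Lemma 1

For an exponential kernel, $S_w$ is a linear combination of at most $n$ exponentials in $h_\delta^{-\alpha}$. By Descartes' rule it vanishes identically or has at most $n$ zeros. For a polynomial kernel, it is piecewise polynomial in $h_\delta^{-\alpha}$, with degree at most $\nu$ and at most $n$ knots. This proves the first claim.

The discontinuities belonging to $N$ points divide each of the two bandwidth axes into at most $2CnN+1$ points and intervals. The labeling is constant on products of these pieces. □

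### Proof of Lemma 2

Let $\hat a,\hat b$ be the weighted frequencies of $0$ and $t$. They equal $a_0+O(\theta)$ and $b_0+O(\theta)$, and the other observations have total frequency at most $4\theta$. Hence, uniformly in $h$,

$$v_w(0,h)=-a_0+b_0k(t/h)+O(\theta).$$

The same expansion holds for the derivative on $[1/2,2]$, since $yk'(y)$ is bounded on $(0,1/2]$. The main term is nondecreasing, vanishes at $h=1$, and has a positive continuous derivative on $[1/2,2]$. This proves (a) for small $\theta$.

If $\alpha\ge1$, then $k$ is Lipschitz. If $\alpha<1$, then $k$ is convex and decreasing, so

$$|k(y)-k(y')|\le1-k(|y-y'|)\le|y-y'|^\alpha.$$

This proves (c). It also shows that, for $h\in[1/2,2]$, the observations other than $0$ and $t$ contribute at least $-C\theta[z+1-k(z/h)]$ to $v_w(z,h)-v_w(0,h)$. The points $0$ and $t$ contribute

$$\hat a\,[1-k(z/h)]+\hat b\,[k((t-z)/h)-k(t/h)]\ge c\,[1-k(z/h)+z],$$

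because the second bracket is at least $(z/4)\min_{[t/4,2t]}|k'|$. This proves (b) for small $\theta$. □

### Proof of Lemma 3

Condition 1 follows from (5) and Chebyshev's inequality, since $E\sum_iw_i^2/m^2\le2/m$.

Given $w$, the count $N_w$ is binomial with mean $2\theta\ell\omega_n$. This mean is of larger order than $R\log n$ and of smaller order than $\ell$, which gives condition 3 and $N_w=o_P(\ell)$.

For condition 2, fix $w$, the training data and the testing locations. A given labeling contributes $-\sum(1-2Y_i)$, where the sum is over the noisy testing points labeled 0. Their labels are independent, and

$$E3^{1-2Y_i}=\tfrac34\cdot\tfrac13+\tfrac14\cdot3=1.$$

The sum therefore exceeds $4\log n$ with probability at most $n^{-4\log3}$. By Lemma 1 there are $O(n^4)$ labelings, and $\log3>1$.

It remains to check condition 4. With probability $1-O(1/n)$, every noisy $Z_i$ is at distance at least $n^{-4}$ from $(Z_{i'}+Z_{i''})/2$ for all $i',i''\ne i$, including $i'=i''$. Assume this, and let $h\le n^{-5/\beta}$. Testing points that are not noisy contribute nonnegatively to $e_w(h)$.

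For a polynomial kernel, every noisy testing point has zero vote and is labeled 0. Hence $e_w(h)/\ell\ge\theta/2-o_P(1)$, uniformly in these $h$.

For an exponential kernel, consider a noisy testing point whose nearest training point is noisy and lies at distance $s$. Every other training point lies at a distance $s'\in[s+n^{-4},1]$. Therefore

$$\frac{s'^\alpha-s^\alpha}{h^\alpha}\ge\beta\,n^{-4\max(\alpha,1)}\,n^{5\max(\alpha,1)}\ge\beta n.$$

Since $ne^{-\beta n}<1$ for large $n$, the testing point receives the label of its nearest training point.

The number of distinct noisy training points tends to infinity in probability. Their nearest-neighbor cells thus cover all but $o_P(1)$ of $(t/2,t)$, and the longest cell within this interval has length $o_P(1)$. Their labels are independent of their locations. By Chebyshev's inequality, the cells labeled 0 occupy a fraction $1/4+o_P(1)$ of the interval. A testing point in such a cell contributes $1/2$ on average, and one in a cell labeled 1 contributes nothing. Hence $e_w(h)/\ell\ge\theta/8-o_P(1)$, again uniformly.

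In both cases condition 4 follows from $N_w=o_P(\ell)$. □

### Proof of Lemma 4

Abbreviate the subscript $w^r$ to $r$, and put $j=j(n)$. Minimizing (2) is the same as minimizing $\sum_re_r(h)$. Number the splits so that $h_-=h(w^1)$ is the smallest of the $h(w^r)$.

At $h_-$, every split labels the origin 0. By Lemma 2(b), the first split labels all of $(0,t]$ as 1, so $e_1(h_-)=0$. If $R\ge2$, then condition 1 and Lemma 2(a) give $|h(w^r)-1|\le Cn^{-1/3}$ for all $r$, and hence $v_r(0,h_-)\ge-Cn^{-1/3}$. By (4) and Lemma 2(b), split $r$ labels $[z_{j-1},t]$ as 1. Thus, in all cases,

$$\sum_re_r(h_-)\le\sum_{r\ge2}N_r. \tag{10}$$

Now suppose that $|v_r(0,h)|>n^{-2}$ for all $r$. If $h\le n^{-5/\beta}$, then $e_r(h)\ge N_r$ by condition 4. Otherwise $(z_j/h)^\beta\le n^{-3}$, so Lemma 2(c) shows that split $r$ gives all of $[0,z_j]$ the same label. By condition 3, it makes at least $N_r$ errors there. With condition 2, we obtain in both cases

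$$\sum_re_r(h)\ge\sum_rN_r-4R\log n>\sum_{r\ge2}N_r.$$

By (10), $h$ is not a minimizer. This proves (6).

Under the additional assumptions, (6) gives $\hat h\in[1/2,2]$ and $v_r(0,\hat h)>v_r(0,h^\circ)$ for some $r$. By Lemma 2(a), $\hat h>h^\circ$, and so $v_{\mathbf 1}(0,\hat h)>0$. Thus $\phi_n^*$ labels the origin 1. □

### Proof of Lemma 5

By (5) and Lemma 2(a), $h^\circ\to1$ in probability. Put

$$D(h)=v_w(0,h)-v_{\mathbf 1}(0,h)=\sum_i\Delta_i(2Y_i-1)k(Z_i/h).$$

When $\mathbf 1$ is typical, $v_w(0,h^\circ)=D(h^\circ)$. Since $\sum_i\Delta_i=0$, we have $E[D'(h)^2\mid w]\le C|\Delta|^2$ on $[1/2,2]$. By the Cauchy–Schwarz inequality,

$$|D(h^\circ)-D(1)|^2\le|h^\circ-1|\int_{1/2}^2D'(h)^2\,dh=o_P(|\Delta|^2).$$

For a 0–1 vector, $|\Delta|^2=\ell/(mn)\ge n^{-2}$ and $\max_i|\Delta_i|/|\Delta|\le\min(m,\ell)^{-1/2}$. For a bootstrap vector, $\sum_i(w_i-1)^2$ has mean $n-1$ and variance $O(n)$, so $n|\Delta|^2\to1$ in probability. Also $P\{\max_iw_i\ge j\}\le n/j!$, so $\max_iw_i\le\log^2n$ outside an event of summable probability. □

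### Proof of Lemma 6

Put $\psi(s)=\varsigma(u)\int_{B(u,s)}(2\eta-1)\,d\mu$. We use the Besicovitch differentiation theorem, which holds for every norm (Federer 1969, Sects. 2.8–2.9), in the manner of Devroye (1981). For $\mu$-almost every $u$, as $s\downarrow0$, the ratio $\psi(s)/\mu(B(u,s))$ tends to $|2\eta(u)-1|$, and the ratio of the volume of $B(u,s)$ to its $\mu$-measure stays bounded. If $\eta(u)\ne1/2$, there are therefore $\gamma,s_0>0$ with

$$\psi(s)\ge\gamma\,\mu(B(u,s))\ge\gamma^2s^{d+p},\qquad 0\le s\le s_0.$$

By Fubini's theorem,

$$\Psi(s,h)=\int_0^\infty\psi(\min(s,hy))\,|k'(y)|\,dy.$$

For $s\ge s_0\ge h$, this gives

$$\Psi(s,h)\ge\gamma^2(h/2)^{d+p}\,[k(1/2)-k(1)]-k(s_0/h).$$

The right side is at least $ch^{d+p}$ for all $h\le h_*$, if $h_*$ is small enough. For $s<s_0$ the integrand is nonnegative, so $\Psi(s,h_*)\ge\gamma\,\mu(B(u,s))\,k(s_0/h_*)$. The last factor is positive for an exponential kernel, and both claims follow. □

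### Proof of Lemma 7

There is $\gamma>0$ such that each split satisfies

$$m\ge\gamma n,\qquad \ell\ge\gamma n,\qquad \max_iw_i\le\log^2n \tag{11}$$

outside an event of summable probability. For the bootstrap, the bound on $\ell$ follows from the bounded differences inequality. Fix a split $w$ satisfying (11), and let $\widehat L_w(h)$ be the error rate of $\phi_{w,h}$ on $T(w)$.

The inequality of Devroye (1982), applied given the training data, and Lemma 1 show that for $\epsilon\le1$,

$$P\Big\{\sup_h|\widehat L_w(h)-L(\phi_{w,h})|>\epsilon\Big\}\le4e^8(2Cn\ell^2+1)^2e^{-2\ell\epsilon^2}. \tag{12}$$

Let $\bar h=(1/\log n,1/\log n)$. Discard a subset of $\{\eta\ne1/2\}$ of measure at most $\epsilon/2$, so that the first bound of Lemma 6 holds with uniform constants on the rest. There, $\varsigma(u)S_w(u,\bar h)$ has mean at least $cm(\log n)^{-(d+p)}$, while $\sum_iw_i^2\le m\log^2n$. Hoeffding's inequality at each $u$, followed by (1) and Markov's inequality, gives

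$$P\{\mathcal E(\phi_{w,\bar h})>\epsilon\}\le\frac2\epsilon\exp\big\{-cn(\log n)^{-2(d+p)-2}\big\}. \tag{13}$$

Call an index $r$ *exceptional* if $w^r$ violates (11) or if one of the events in (12) and (13) occurs for it. By Markov's inequality, at most $\epsilon R$ indices are exceptional, outside an event of summable probability. Comparing (2) at $\hat h$ and at $\bar h$ then gives

$$\sum_{r\text{ not exceptional}}|T(w^r)|\,\mathcal E(\phi_{w^r,\hat h})\le3\epsilon Rn+\epsilon Rn.$$

The average excess error is therefore at most $4\epsilon/\gamma+\epsilon$. Since $\epsilon$ is arbitrary, the lemma follows. □

### Proof of Lemma 8

Write $S_w(u,h)=\sum_iw_ix_i$ and $W=S_w-(m/n)S_{\mathbf 1}$. It suffices to bound both $P\{W\ge0\}$ and $P\{W\le0\}$ from below. Let $\sigma^2$ be the variance of the list $x_1,\dots,x_n$. If $\sigma=0$, then $W=0$, so assume $\sigma>0$.

We have $EW=0$ and $EW^2\ge cn\sigma^2$, where $c$ depends only on the sampling scheme. The fourth central moment of the list is at most $n\sigma^4$. Under sampling with replacement, therefore,

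$$EW^4\le(mn+3m^2)\sigma^4\le4n^2\sigma^4.$$

Sampling without replacement does not increase the mean of a convex function of the sum (Hoeffding 1963, Theorem 4), so the bound holds for both schemes. By the Cauchy–Schwarz and Hölder inequalities,

$$P\{W>0\}\ge\frac{(E|W|)^2}{4EW^2}\ge\frac{(EW^2)^2}{4EW^4}\ge\frac{c^2}{16}.$$

The same argument applies to $-W$. □

### Proof of Lemma 9

Take $u$ and $h_*$ as in Lemma 6. Put $\tau=h_\delta^{-\alpha}$, $\tau_*=h_*^{-\alpha}$ and $F(\tau)=\varsigma(u)S_w(u,h)/m$. The function $F$ is entire and is bounded by 1 on $\operatorname{Re}\tau\ge0$. Also, $F(\tau_*)\to\Psi(\infty,h_*)>0$ in probability. Jensen's formula on the disc $|\tau-\tau_*|\le\tau_*$ shows that $F$ has $O_P(1)$ zeros in $[A^{-\alpha},\tau_*]$.

For $\tau>\tau_*$ we use Laguerre's rule (see Jameson 2006). It states that a nonzero sum $\sum_jc_je^{-b_jx}$, with $b_1<b_2<\cdots$, has no more positive zeros than the partial sums of the $c_j$ have sign changes. It therefore suffices to bound the number of sign changes of

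$$Q(s)=\varsigma(u)\sum_{i:\,U_i\in B(u,s)}w_i(2Y_i-1)\,k(\|U_i-u\|/h_*),\qquad s\ge0.$$

By Lemma 6, $E[Q(s)\mid w]=m\Psi(s,h_*)\ge cm\,\mu(B(u,s))$. Symmetrization given $w$, followed by Doob's inequality with the observations ordered by distance from $u$, gives for every $x>0$

$$E\sup_{s:\,\mu(B(u,s))\le x}|Q(s)-m\Psi(s,h_*)|^2\le16x\,E\sum_iw_i^2\le32nx.$$

Since $m/n$ is bounded below, the probability that $Q(s)\le0$ for some $s$ with $x/2<\mu(B(u,s))\le x$ is at most $C/(nx)$. Sum this bound over $x=2^jM/n$, $j\ge1$. With probability at least $1-C/M$, we find that $Q(s)>0$ whenever $\mu(B(u,s))>M/n$.

On that event, the number of sign changes is at most the number of observations in the union of the balls $B(u,s)$ of measure at most $M/n$. This number has mean at most $M$. Thus $Q$ has more than $M^2$ sign changes with probability at most $(C+1)/M$. □

## References

Aghbalou A, Portier F, Sabourin A (2023) On the bias of K-fold cross validation with stable learners. In: Proceedings of AISTATS 2023, PMLR 206

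Bates S, Hastie T, Tibshirani R (2024) Cross-validation: what does it estimate and how well does it do it? J Am Stat Assoc 119:1434–1445

Birgé L, Magalhães N, Massart P (2015) A new V-fold type procedure based on robust tests. arXiv:1506.04692

Bondareva ON (1963) Some applications of linear programming methods to the theory of cooperative games. Probl Kibern 10:119–139

Demirdjian L, Mojirsheibani M (2019) Kernel classification with missing data and the choice of smoothing parameters. Stat Pap 60:1487–1513

Devroye L (1981) On the almost everywhere convergence of nonparametric regression function estimates. Ann Stat 9:1310–1319

Devroye L (1982) Bounds for the uniform deviation of empirical measures. J Multivar Anal 12:72–79

Devroye L, Györfi L, Lugosi G (1996) A probabilistic theory of pattern recognition. Springer, New York

Federer H (1969) Geometric measure theory. Springer, New York

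Hall P, Kang KH (2005) Bandwidth choice for nonparametric classification. Ann Stat 33:284–306

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. J Am Stat Assoc 58:13–30

Jameson GJO (2006) Counting zeros of generalised polynomials: Descartes' rule of signs and Laguerre's extensions. Math Gaz 90:223–234

Lecué G, Mitchell C (2012) Oracle inequalities for cross-validation type procedures. Electron J Stat 6:1803–1837

Shapley LS (1967) On balanced sets and cores. Nav Res Logist Q 14:453–460

van der Vaart AW, Dudoit S, van der Laan MJ (2006) Oracle inequalities for multi-fold cross validation. Stat Decis 24:351–371
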